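\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.5cm,centering]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}
\title[How smooth is universality in deep neural networks?]{How smooth is universality in Deep Neural Networks?\\ Sharp moment thresholds in H\"older spaces}
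\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many derivatives of a deep neural network with general weights converge to those of its infinite-width Gaussian limit. For smooth sigmoidal activations the limit is $C^\infty$, but convergence in $C^s$ has a critical order, which we compute in terms of the widths and the tails of the weights. For equal widths and symmetric weights of tail index $\alpha>2$, it is $\alpha/(4-\alpha)_+$ for tanh and arctan, and $\alpha/(3-\alpha)_+$ for the logistic sigmoid. Above the critical order we find the exact exponent at which the $C^s$ norm of the network diverges.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A neural network is a function of its input, and one often needs more than its values. Sensitivity to perturbations is measured by the gradient, critical points are classified by the Hessian, and a network used to solve a differential equation is differentiated as many times as the equation requires. When a wide, randomly initialized network is replaced by its Gaussian limit, it therefore matters how many derivatives survive the replacement.

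The Gaussian limit was found by Neal \cite{Neal} for one hidden layer, and in \cite{Lee,Matthews} for deep networks. For Gaussian weights, convergence of the network as a random function was proved in \cite{BFFP}. Quantitative versions that include the derivatives are given in \cite{FHMNP}. High-probability bounds on the derivatives of random tanh networks are studied in \cite{DFZ}.

For non-Gaussian weights with moments of all orders, Hanin \cite{Hanin} proved convergence in the space of continuous functions; see also \cite{GY}. Rates were obtained in the uniform norm in \cite{BGRS} and on finite sets of inputs in \cite{Celli}. Bassetti and De Palma \cite{BDP}, working with convolutional networks, recently proved convergence in $C^0$ under finitely many moments. For Lipschitz activations they need a moment of order larger than both $2$ and the input dimension. Weights of infinite variance lead instead to stable limits \cite{FFP,JLLY}.

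Our starting point is the work of Giovagnini, Kotitsas and Romito \cite{GKR}. They prove a Lindeberg principle at a fixed input for weights with only three moments and for smooth bounded activations, their examples being tanh, arctan and the sigmoid. Under the same assumption on the weights they recall the qualitative limit theorem, in a form that includes the derivatives \cite[Theorem 2.4]{GKR}. This suggests a question which, to our knowledge, has not been studied: \emph{for a given number of moments, how many derivatives of the network are universal?}

The goal of this paper is to answer it. We find a critical order $s_*$ such that the network converges in $C^s$ for $s<s_*$, and its $C^s$ norm diverges at an explicit polynomial rate for $s>s_*$. For equal widths, $s_*$ depends neither on the depth nor on the input dimension. It does distinguish the three activations above. Convergence of all derivatives needs every moment below four for tanh and arctan, but only every moment below three for the sigmoid. This is so although the sigmoid is an affine image of tanh: what matters is whether the activation takes the value zero.

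For these activations, our results improve on \cite{Hanin,BDP} in both the topology and the moments. For instance, $2+\varepsilon$ moments give convergence in $C^1$, for any widths and in any input dimension. They also show that the convergence of derivatives proved in \cite{FHMNP} for Gaussian weights does not extend to all weights with three moments.

\bigskip
\textbf{Section \ref{sec:setup}} contains the model and our two main results, \textbf{Theorems \ref{thm:conv}} and \textbf{\ref{thm:growth}}, and \textbf{Section \ref{sec:idea}} explains where the exponents come from. In \textbf{Section \ref{sec:upper}} we bound the slopes of the neurons and deduce \textbf{Theorem \ref{thm:conv}}. The matching lower bounds are in \textbf{Section \ref{sec:lower}}. An appendix proves two lemmas of a classical nature on random sums.

\section{The setup and main results}\label{sec:setup}

\begin{definition}\label{def:net}
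Fix $L\ge2$ and $n_0,n_{L+1}\in\N$. Given hidden widths $n_1,\dots,n_L\geq 2$ and an activation $\sigma:\R\to\R$, acting componentwise, a \textbf{fully connected network} is defined by
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad
z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\bigl(z^{(\ell)}(x)\bigr)+b^{(\ell+1)},\quad 1\le\ell\le L,
\]
with $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ and $b^{(\ell)}\in\R^{n_\ell}$. The input $x$ ranges over a fixed closed, axis-parallel cube $T\subset\R^{n_0}$ with non-empty interior.
\end{definition}

All weights and biases are independent, with the following laws.

\begin{assumption}\label{ass:w}
Let $C_W>0$. The entries of $W^{(1)}$ have law $\mathcal N(0,C_W/n_0)$. For $\ell\ge2$, the entries of $W^{(\ell)}$ are distributed as $\sqrt{C_W/n_{\ell-1}}\,w$, where $\E w=0$, $\E w^2=1$, and
\[
\alpha_\pm:=\sup\{a>0:\E[(w^\pm)^a]<\infty\}\in(2,\infty].
\]
Here $w^+$ and $w^-$ are the positive and negative parts of $w$.
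\end{assumption}

\begin{assumption}\label{ass:b}
The biases have law $\mathcal N(0,c_b)$ with $c_b\ge0$. If $c_b=0$, then $n_0\ge2$.
\end{assumption}

The last condition is used only for the lower bounds. We consider two classes of activations. As usual, $C_b^\infty(\R)$ consists of the bounded smooth functions with bounded derivatives of all orders.

\begin{definition}\label{def:types}
Let $\sigma\in C_b^\infty(\R)$ with $\sigma'>0$ everywhere. We say that $\sigma$ is of \textbf{type I} if it has a zero. We say that it is of \textbf{type II} if $\sigma>0$ and, for all $k\ge1$, $\delta\in(0,1)$ and $t\in\R$,
\begin{equation}\label{eq:typeII}
(1+|t|)^k|\sigma^{(k)}(t)|\le C_k,\qquad (1+|t|)\,\sigma'(t)\le C_\delta\,\sigma(t)^{1-\delta}.
\end{equation}
\end{definition}

The functions tanh and arctan are of type I. The sigmoid $1/(1+e^{-t})$, the Gaussian distribution function and $\arctan+\pi/2$ are of type II. The function $\tanh+c$ is of type I for $0\le c<1$ and of type II for $c\ge1$. We set
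\begin{equation}\label{eq:malpha}
(m,\alpha):=\begin{cases}
\bigl(1,\ \min(\alpha_+,\alpha_-)\bigr)&\text{for type I},\\[2pt]
\bigl(2,\ (\alpha_++\alpha_-)/2\bigr)&\text{for type II}.
\end{cases}
\end{equation}
If $w$ is symmetric, then in both cases $\alpha=\sup\{a:\E|w|^a<\infty\}$.

The hidden widths depend on a parameter $n\in\N$ and all tend to infinity with it. We define their balance $\gamma\in[0,\infty]$ and the \textbf{critical order} $s_*$ by
\begin{equation}\label{eq:sstar}
\gamma:=\liminf_{n\to\infty}\min_{1\le\ell<L}\frac{\log n_\ell}{\log n_{\ell+1}},
\qquad
\frac1{s_*}:=\Bigl(\frac{2}{m\alpha}-\gamma\Bigl(1-\frac2\alpha\Bigr)\Bigr)_+ .
\end{equation}
Thus $1<m\alpha/2\le s_*\le\infty$. Finally, $\Zcal^{(\ell)}$ denotes the centered Gaussian process on $T$ with covariance
\[
K^{(1)}(x,y)=c_b+\frac{C_W}{n_0}\,x\cdot y,\qquad
K^{(\ell+1)}(x,y)=c_b+C_W\E\bigl[\sigma(\Zcal^{(\ell)}(x))\sigma(\Zcal^{(\ell)}(y))\bigr].
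\]

Our first result is universality below the critical order.

\begin{theorem}\label{thm:conv}
Let $\sigma$ be of type I or II, and let \textbf{Assumptions \ref{ass:w}} and \textbf{\ref{ass:b}} hold. For every $s<s_*$, the output $z^{(L+1)}$ converges weakly in $C^s(T,\R^{n_{L+1}})$ to a vector of independent copies of $\Zcal^{(L+1)}$. With the type I values of $m$ and $\alpha$, this holds for every $\sigma\in C_b^\infty(\R)$.
\end{theorem}

Taking $w$ Gaussian shows that the limit has $C^\infty$ paths. Nevertheless, the order $s_*$ cannot be increased. We say that $w$ has \textbf{regular tails} if $t\mapsto\PP(\pm w>t)$ is regularly varying at infinity for each sign with $\alpha_\pm<\infty$. Its index is then $-\alpha_\pm$.

\begin{theorem}\label{thm:growth}
Let $\sigma$ be of type I or II, let \textbf{Assumptions \ref{ass:w}} and \textbf{\ref{ass:b}} hold, and let $n_\ell=\lceil n^{\gamma_\ell}\rceil$ with $\gamma_1,\dots,\gamma_L>0$. Put
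\[
\rho_\ell:=\frac{\gamma_{\ell+1}}{m\alpha}-\gamma_\ell\Bigl(\frac12-\frac1\alpha\Bigr),
\qquad
\beta(s):=\max_{1\le\ell<L}\Bigl(s\rho_\ell-\frac{\gamma_{\ell+1}}2\Bigr)_+,
\]
so that $\beta(s)>0$ exactly when $s>s_*$.
\begin{enumerate}
\item If $w$ has regular tails, then for every $s\ge1$,
\[
\frac{\log\bigl(1+\|z^{(L+1)}\|_{C^s(T)}\bigr)}{\log n}\longrightarrow\beta(s)\quad\text{in probability}.
\]
\item Without any regularity of the tails, suppose that $\sigma$ is of type I or that $w$ is symmetric. Then for every $s>s_*$ there is a subsequence along which $\|z^{(L+1)}\|_{C^s(T)}\to\infty$ in probability.
\end{enumerate}
\end{theorem}

For equal widths $\gamma=1$, and the two theorems give the following.

\begin{corollary}\label{cor:equal}
Let $n_1=\dots=n_L=n$, and let \textbf{Assumptions \ref{ass:w}} and \textbf{\ref{ass:b}} hold.
\begin{enumerate}
\item For tanh and arctan, $s_*=\alpha/(4-\alpha)_+$. The network converges in $C^s$ for all $s$ if and only if $\E|w|^a<\infty$ for all $a<4$.
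\item For the sigmoid, $s_*=\alpha/(3-\alpha)_+$. The network converges in $C^s$ for all $s$ whenever $\alpha_++\alpha_-\ge6$. If $w$ is symmetric, it does so if and only if $\E|w|^a<\infty$ for all $a<3$.
\end{enumerate}
In both cases, if the tails are regular and $s>s_*$, then $\|z^{(L+1)}\|_{C^s(T)}=n^{(s/s_*-1)/2+o_\PP(1)}$.
\end{corollary}

At the other extreme, convergence in $C^s$ holds along \emph{every} sequence of widths when $s<m\alpha/2$. Taking $\gamma$ small in \textbf{Theorem \ref{thm:growth}} shows that this bound is sharp as well. We do not decide whether convergence holds at the single order $s=s_*$.

\begin{remark}
Let $w$ be a normalized Student variable with $3.1$ degrees of freedom, so that $\E|w|^3<\infty$. With equal widths, the $C^4$ norm of a tanh network grows like $n^{5/62+o_\PP(1)}$, while a sigmoid network converges with all its derivatives. Hence the $C^{r-1}$ statement recalled in \cite[Theorem 2.4]{GKR} needs, for large $r$, more than the three moments assumed there. This has no bearing on the quantitative results of \cite{GKR}, which concern one fixed input.
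\end{remark}

\subsection{Notation and standard facts}

\begin{itemize}
\item Replacing $\sigma$ by $\sqrt{C_W}\,\sigma$, which has the same type, we drop $C_W$ from all layers but the first. With $h_j^{(\ell)}:=\sigma(z_j^{(\ell)})$, the recursion reads
\[
z_i^{(\ell+1)}=b_i^{(\ell+1)}+n_\ell^{-1/2}\sum_{j=1}^{n_\ell} w_{ij}^{(\ell+1)}h_j^{(\ell)},
\]
where the $w_{ij}^{(\ell+1)}$ are independent copies of $w$.

\item Angle brackets denote the average over the neurons of a layer. For example, $\av{\|h^{(\ell)}\|^2}=n_\ell^{-1}\sum_j\|h_j^{(\ell)}\|^2$.

\item $\Fcal_\ell$ is generated by the first $\ell$ layers, and $\E_\ell=\E[\,\cdot\mid\Fcal_\ell]$. Given $\Fcal_\ell$, the neurons of layer $\ell+1$ are i.i.d.

\item The constant in $A\lesssim B$ may depend on the fixed data of the model and on the exponents involved, but not on the widths. We write $X_n=\OP(a_n)$ if $X_n/a_n$ is tight. By Markov's inequality, if $X_n\ge0$ and $\E_\ell X_n=\OP(a_n)$, then $X_n=\OP(a_n)$.

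\item Let $s=r+\theta$ with $r\geq0$ an integer and $\theta\in[0,1)$. We write $[f]_s$ for the largest $\theta$-H\"older seminorm on $T$ of a partial derivative of order $r$, or for the largest supremum norm of such a derivative if $\theta=0$. We put
\[
\|f\|_s=\|f\|_{C^s(T)}:=\max\Bigl([f]_s,\ \max_{|\nu|\le r}\sup_T|\partial^\nu f|\Bigr).
\]
Weak convergence in $C^s$ takes place in the closure of the smooth functions, which is separable. For $u\le t\le s$ with $t=(1-\vartheta)u+\vartheta s$, we have the interpolation inequalities \cite[Appendix A]{Hor}
\begin{equation}\label{eq:interp}
\|f\|_t\lesssim\|f\|_s\lesssim\|f\|_0+[f]_s,\qquad \|f\|_t\lesssim\|f\|_u^{1-\vartheta}\|f\|_s^{\vartheta}.
\end{equation}

\item For independent $X_j\ge0$ and $p\ge1$, Rosenthal's inequality \cite{Ros} states that
\begin{equation}\label{eq:ros}
\E\Bigl(\sum_jX_j\Bigr)^p\lesssim\Bigl(\sum_j\E X_j\Bigr)^p+\sum_j\E X_j^p.
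\end{equation}
\end{itemize}

\section{Idea of the proof}\label{sec:idea}

Consider equal widths and a symmetric law with $\PP(|w|>t)\asymp t^{-\alpha}$. Suppose that one neuron of the last hidden layer goes through the whole transition of $\sigma$ within distance $1/R$. Its $C^s$ norm is then of order $R^s$, and it enters the output with a coefficient of order $n^{-1/2}$. It is negligible in the uniform norm, but it dominates the $C^s$ norm when $R^s\gg\sqrt n$. So we need to find the steepest neuron.

The largest of the $n^2$ entries of a weight matrix has order $R=n^{2/\alpha-1/2}$. This is the entry that creates outlying eigenvalues in random matrices with fewer than four moments \cite{ABP}. The neuron that receives it is of the form
\[
z(x)=R\,\sigma(y(x))+O(1),
\]
where $y$ is a typical neuron of the previous layer. For tanh, $z$ crosses zero with slope of order $R$ near the zero set of $y$. The equation $R^s=\sqrt n$ gives $s=\alpha/(4-\alpha)$.

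For the sigmoid, $\sigma(y)$ is positive, so the same neuron is saturated on all of $T$ and does no harm. A steep neuron now requires \emph{two} large weights of opposite signs in one row:
\[
z(x)\approx R\,\bigl(\sigma(y_1(x))-\sigma(y_2(x))\bigr).
\]
The number of such rows is about $n\,(n(R\sqrt n)^{-\alpha})^2$. The largest available slope is therefore $R=n^{(3-\alpha)/(2\alpha)}$, which gives $s=\alpha/(3-\alpha)$. The integer $m$ in \eqref{eq:malpha} is the number of large weights needed to make a neuron steep.

For the upper bound we must show that nothing worse happens, and in particular that slopes do not multiply from one layer to the next. We bound $\|\sigma(z)\|_s$ by a term linear in $\|z\|_s$ plus the $s$-th power of a slope. The linear term passes through a layer using only the variance of the weights. The slope may have an infinite moment of order $2s$. We estimate instead its moment of some order $\kappa<m\alpha$, and then use the inclusion $\ell^\kappa\subset\ell^{2s}$ across the layer. For type II the right notion of slope is $|\nabla z|/(1+|z|)$, which is nearly insensitive to large weights of a single sign.

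The linear step is provided by the following lemma. H\"older spaces do not have Rademacher type $2$, and the lemma recovers this property at the price of an arbitrarily small loss of regularity. It combines the inequalities of Khintchine and Kolmogorov in a standard way, and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:sums}
Let $0\le t<s$ and $q\ge2$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with $|\E\xi_1|\le2N^{-1/2}$, $\E\xi_1^2\le2$ and $\E|\xi_1|^q\le2N^{q/2-1}$. Then for deterministic smooth $f_1,\dots,f_N$, uniformly in $N$,
\[
\E\Bigl\|\frac1{\sqrt N}\sum_{j=1}^N\xi_jf_j\Bigr\|_t^q\lesssim\frac1N\sum_{j=1}^N\|f_j\|_s^q.
\]
\end{lemma}

For the lower bound we construct the steep neurons described above. With unequal widths they may lie far from the output. We then follow one difference quotient through the remaining layers, on which the network acts almost linearly.

\section{Slopes of the neurons}\label{sec:upper}

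In this section the case $m=1$ uses only $\sigma\in C_b^\infty(\R)$. We define the \textbf{slope} of a smooth function $f$ by
\[
D(f):=\sup_{x\in T}\frac{|\nabla f(x)|}{(1+|f(x)|)^{m-1}}.
\]
For $m=1$, the next lemma is a H\"older version of a known composition estimate in Sobolev spaces; see \cite{BM}.

\begin{lemma}\label{lem:comp}
For $s\ge1$ and smooth $f$, we have $\|\sigma(f)\|_s\lesssim1+\|f\|_s+D(f)^s$.
\end{lemma}

\begin{proof}
Let $F:=\max(1,D(f),\|f\|_s^{1/s})$. For $x_0\in T$, define $\tilde f(x):=f(x_0+(x-x_0)/F)$ on $T$. Then $D(\tilde f)\le1$ and $[\tilde f]_s\le1$. We claim that $\|\sigma(\tilde f)\|_s\lesssim1$.

If $m=1$, then $\tilde f-f(x_0)$ is bounded by the diameter of $T$. By \eqref{eq:interp} its $C^s$ norm is bounded, and the claim follows from the chain rule.

If $m=2$, then $\log(1+|\tilde f|)$ is $1$-Lipschitz, so $1+|\tilde f|$ is comparable to $\lambda:=1+|f(x_0)|$ on all of $T$. By \eqref{eq:interp}, $\|\tilde f/\lambda\|_s\lesssim1$. By the first condition in \eqref{eq:typeII}, each derivative of $u\mapsto\sigma(\lambda u)$ is bounded on the range of $\tilde f/\lambda$, uniformly in $\lambda$. The claim again follows from the chain rule.

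Write $s=r+\theta$ and undo the scaling. The derivatives of $\sigma(f)$ of order $k\le r$ are $O(F^k)$, and its seminorm $[\,\cdot\,]_s$ on each cube $x_0+(T-x_0)/F$ is $O(F^s)$. Two points of $T$ either lie in one such cube or are at distance $\gtrsim1/F$. In the second case the H\"older quotient is $O(F^rF^\theta)$. Hence $\|\sigma(f)\|_s\lesssim F^s$.
\end{proof}

For $\kappa>2m$ we set
\[
R_\ell(\kappa):=\frac{(n_{\ell+1}n_\ell^m)^{1/\kappa}}{\sqrt{n_\ell}},
\qquad
\Theta(s,\kappa):=\max\Bigl(1,\ \max_{1\le\ell<L}\frac{R_\ell(\kappa)^{2s}}{n_{\ell+1}}\Bigr).
\]
The quantity $\Theta(s,\kappa)$ is non-decreasing in $s$. Since $R_\ell(\kappa)^\kappa\le n_{\ell+1}$,
\begin{equation}\label{eq:theta1}
\Theta(s,\kappa)=1\qquad\text{if }2s\le\kappa.
\end{equation}
Our main technical estimate is the following.

\begin{proposition}\label{prop:main}
For all $1\le\ell\le L$, $1\le s<s'$ and $\kappa\in(2m,m\alpha)$,
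\begin{align}
\av{\|h^{(\ell)}\|_s^2}+\av{D(z^{(\ell)})^{2s}}&=\OP\bigl(\Theta(s',\kappa)\bigr),\label{eq:A}\\
\E_\ell\|z_1^{(\ell+1)}\|_s^2&=\OP\bigl(\Theta(s',\kappa)\bigr).\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
We argue by induction on $\ell$, for all triples $(s,s',\kappa)$ at once. For $\ell=1$, \eqref{eq:A} holds because the $z_j^{(1)}$ are affine functions with Gaussian coefficients.

Assume \eqref{eq:A} at layer $\ell$. Fix $(s,s',\kappa)$, choose $s''\in(s,s')$, and write $\Theta=\Theta(s',\kappa)$. By \textbf{Lemma \ref{lem:sums}} with $q=2$,
\[
\E_\ell\|z_1^{(\ell+1)}\|_s^2\lesssim1+\av{\|h^{(\ell)}\|_{s''}^2}=\OP(\Theta),
\]
which is \eqref{eq:B}. Now let $\ell<L$ and $q:=2s$. By \eqref{eq:B} and \textbf{Lemma \ref{lem:comp}}, to obtain \eqref{eq:A} at layer $\ell+1$ it is enough to prove
\begin{equation}\label{eq:goal}
\av{D(z^{(\ell+1)})^q}=\OP(\Theta).
\end{equation}

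\emph{Step 1: consequences of the induction hypothesis.}
Write $N=n_\ell$, $h_j=h_j^{(\ell)}$ and $D_j=D(z_j^{(\ell)})$. Since $\sigma$ is bounded, \eqref{eq:interp} gives $\|h_j\|_{s''/s}^q\lesssim\|h_j\|_{s''}^2$ and $\|h_j\|_{1/s}^q\lesssim\|h_j\|_1^2$. Therefore
\begin{equation}\label{eq:inputs}
\av{\|h\|_{s''/s}^q}+\av{D^q}=\OP(\Theta),\qquad
\av{\|h\|_{1/s}^q}+\av{D^\kappa}=\OP(1).
\end{equation}
The second bound follows from \eqref{eq:theta1} and from \eqref{eq:A} for the triples $(1,\kappa/2,\kappa)$ and $(\kappa/2,\tilde\kappa/2,\tilde\kappa)$, where $\tilde\kappa\in(\kappa,m\alpha)$.

\emph{Step 2: small and large weights.}
Consider one neuron $z$ of layer $\ell+1$, with bias $b$ and weights $w_1,\dots,w_N$. Call $w_j$ \emph{large} if $|w_j|>\sqrt N$, and decompose
\begin{equation}\label{eq:split}
z=g+\sum_jv_jh_j,\qquad
v_j:=\frac{w_j}{\sqrt N}\one_{\{|w_j|>\sqrt N\}},\qquad
g:=b+\frac1{\sqrt N}\sum_{j:\,v_j=0}w_jh_j.
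\end{equation}
Given $v=(v_j)$, the weights in $g$ are i.i.d., with the law of $w$ conditioned on $|w|\le\sqrt N$. This event has probability at least $1/2$, and $|\E[w;|w|\le\sqrt N]|\le N^{-1/2}$. So the conditioned law satisfies the hypotheses of \textbf{Lemma \ref{lem:sums}}. Applying it to $f_j=h_j\one_{\{v_j=0\}}$ and using \eqref{eq:inputs}, we get
\begin{equation}\label{eq:g}
\sup_v\E_\ell\bigl[\|g\|_1^q\mid v\bigr]=\OP(\Theta),\qquad
\sup_v\E_\ell\bigl[\|g\|_0^q\mid v\bigr]=\OP(1).
\end{equation}

For the large weights, let $V_\pm:=\sum_jv_j^\pm$ and $U_\delta:=\sum_j|v_j|^\delta$. Each $|v_j|$ is either $0$ or larger than $1$, and $N\E v_1^2\le1$. In particular $N\E v_1^\pm\le\min(1,N\E(v_1^\pm)^a)$ for $a\geq1$, and $N\E|v_1|^u\le1$ for $0<u\le2$. Thus \eqref{eq:ros} gives
\begin{equation}\label{eq:V}
\E V_\pm^a\lesssim N^{1-a/2}\quad(2<a<\alpha_\pm),\qquad
\E U_\delta^p\lesssim1\quad(1\le p\le2/\delta).
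\end{equation}
Let also $S_\delta:=\sum_j|v_j|^\delta D_j$. For $p\ge1$, Jensen's inequality gives $S_\delta^p\le U_\delta^{p-1}\sum_j|v_j|^\delta D_j^p$. The $v_j$ are exchangeable and independent of $\Fcal_\ell$. So for every function $\Phi(v)\ge0$ invariant under permutations,
\begin{equation}\label{eq:exch}
\E_\ell[\Phi\,S_\delta^p]\le\av{D^p}\,\E[\Phi\,U_\delta^p].
\end{equation}

\emph{Step 3: the slope of one neuron.}
We claim that $D(z)\lesssim Y'+Y$, where $Y,Y'\geq0$ satisfy
\begin{equation}\label{eq:YY}
\E_\ell[(Y')^q]=\OP(\Theta),\qquad \E_\ell[Y^\kappa]=\OP(N^{m-\kappa/2}).
\end{equation}

If $m=1$, then $|\nabla h_j|\lesssim D_j$, and we take $Y'=\|g\|_1$ and $Y=S_1$. Since $U_1=V_++V_-$, the claim follows from \eqref{eq:inputs} and \eqref{eq:g}--\eqref{eq:exch}.

Let $m=2$. Put $F_\pm:=\sum_jv_j^\pm h_j$ and $X:=\min(V_+,V_-)$. Since $\sigma>0$, the functions $F_\pm$ are non-negative, and $z=g+F_+-F_-$. At every point of $T$,
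\[
F_++F_-=|F_+-F_-|+2\min(F_+,F_-)\lesssim|z|+|g|+X.
\]
For $\delta\in(0,1)$, the second condition in \eqref{eq:typeII} gives $|\nabla h_j|\lesssim h_j^{1-\delta}D_j$. Hence
\[
|v_j|\,|\nabla h_j|\lesssim|v_j|^\delta D_j\,(|v_j|h_j)^{1-\delta}\le|v_j|^\delta D_j\,(1+F_++F_-).
\]
We sum over $j$ and divide by $1+|z|$, obtaining
\[
D(z)\lesssim Y'+Y,\qquad Y':=\|g\|_1+S_\delta(1+\|g\|_0),\qquad Y:=S_\delta X.
\]
Choose $a_\pm\in(2,\alpha_\pm)$ with $\kappa':=a_++a_->\kappa$. Let $p:=\kappa\kappa'/(\kappa'-\kappa)$, and take $\delta<2/\max(p,q)$. Conditioning on $v$ and using \eqref{eq:inputs} and \eqref{eq:g}--\eqref{eq:exch}, we find
\[
\E_\ell[(Y')^q]\le\OP(\Theta)+\OP(1)\av{D^q}\E U_\delta^q=\OP(\Theta).
\]
Next, $V_+$ is non-decreasing and $V_-$ is non-increasing in each of the independent variables $w_j$. By Harris' correlation inequality \cite{Har} and \eqref{eq:V},
\[
\E X^{\kappa'}\le\E[V_+^{a_+}V_-^{a_-}]\le\E V_+^{a_+}\,\E V_-^{a_-}\lesssim N^{2-\kappa'/2}.
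\]
By \eqref{eq:exch} and H\"older's inequality,
\[
\E_\ell[Y^\kappa]\le\av{D^\kappa}(\E X^{\kappa'})^{\kappa/\kappa'}(\E U_\delta^p)^{\kappa/p}\lesssim\av{D^\kappa}N^{2-\kappa/2}.
\]
This proves \eqref{eq:YY}.

\emph{Step 4: averaging over the layer.}
Let $Y_i'$ and $Y_i$ be the variables of Step 3 for the $i$-th neuron. By \eqref{eq:YY}, $\av{(Y')^q}=\OP(\Theta)$ and $\sum_iY_i^\kappa=\OP(R_\ell(\kappa)^\kappa)$. If $q\le\kappa$, then $\av{Y^q}\le1+\av{Y^\kappa}=\OP(1)$. If $q>\kappa$, then
\[
\av{Y^q}\le\frac1{n_{\ell+1}}\Bigl(\sum_iY_i^\kappa\Bigr)^{q/\kappa}=\OP\Bigl(\frac{R_\ell(\kappa)^{2s}}{n_{\ell+1}}\Bigr)=\OP(\Theta).
\]
This gives \eqref{eq:goal} and completes the induction.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:conv}}]
We prove slightly more: for every $\ell\le L+1$, any fixed number of neurons of layer $\ell$ converge jointly in $C^s$ to independent copies of $\Zcal^{(\ell)}$. For $\ell=1$ there is nothing to prove.

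Choose $\max(1,s)<t<t'<s_*$. For $\kappa\in(2m,m\alpha)$ and $1\le k<L$,
\[
\limsup_{n\to\infty}\frac{2\log R_k(\kappa)}{\log n_{k+1}}\le\frac2\kappa-\gamma\Bigl(1-\frac{2m}\kappa\Bigr).
\]
By \eqref{eq:sstar}, the right-hand side is smaller than $1/t'$ when $\kappa$ is close enough to $m\alpha$. For such $\kappa$ we have $\Theta(t',\kappa)=1$ for large $n$, so \eqref{eq:B} gives $\|z_i^{(\ell)}\|_t=\OP(1)$. Bounded subsets of $C^t$ are relatively compact in $C^s$, which proves tightness.

The finite-dimensional distributions are identified by the usual induction, as in \cite{Hanin}. Fix finitely many inputs, and suppose that for each pair $x,y$ of them
\begin{equation}\label{eq:cov}
c_b+\av{h^{(\ell)}(x)h^{(\ell)}(y)}\longrightarrow K^{(\ell+1)}(x,y)\quad\text{in probability}.
\end{equation}
For $\ell=1$ this is the law of large numbers. Since $\sigma$ is bounded and $\E w^2<\infty$, the sum defining $z_1^{(\ell+1)}$ satisfies Lindeberg's condition given $\Fcal_\ell$. Its conditional law at the chosen inputs therefore converges, in probability, to that of $\Zcal^{(\ell+1)}$. The neurons of layer $\ell+1$ are conditionally i.i.d., so they converge jointly to independent copies. If $\ell<L$, the conditional Chebyshev inequality then gives \eqref{eq:cov} at layer $\ell+1$.
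\end{proof}

\section{Proof of Theorem \ref{thm:growth}}\label{sec:lower}

From now on $n_\ell=\lceil n^{\gamma_\ell}\rceil$, and ``with high probability'' means with probability tending to one. We have
\begin{equation}\label{eq:Rlim}
\lim_{\kappa\to m\alpha}\ \lim_{n\to\infty}\frac{\log R_\ell(\kappa)}{\log n}=\rho_\ell.
\end{equation}
So \eqref{eq:B} and \eqref{eq:theta1} give, for all $\ell\le L$, $s\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:upper}
\E_\ell\|z_1^{(\ell+1)}\|_s^2=\OP\bigl(n^{2\beta(s)+\varepsilon}\bigr),\qquad \E_\ell\|z_1^{(\ell+1)}\|_1^2=\OP(1).
\end{equation}
This contains the upper bound in the theorem. For the lower bound, we first find the profiles that large weights can turn into steep neurons.

\begin{lemma}\label{lem:profile}
Fix $\ell\ge1$, and let $\mathcal S\subset C^1(T)$ be the support of the law of $\sigma(\Zcal^{(\ell)})$. There are $f_1,\dots,f_m\in\mathcal S$ and $\eta_0>0$ with the following property. Put $\Psi=f_1$ if $m=1$ and $\Psi=f_1-f_2$ if $m=2$. Then every function within $C^1$ distance $\eta_0$ of $\Psi$ or of $-\Psi$ has a zero at which its gradient has length at least $\eta_0$.
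\end{lemma}

\begin{proof}
By \textbf{Assumption \ref{ass:b}}, there are $x_0,x_1\in T$ such that $(\Zcal^{(1)}(x_0),\Zcal^{(1)}(x_1))$ is non-degenerate. Since $\Zcal^{(1)}$ is affine, its variance is positive on the segment $I=[x_0,x_1]$. Both properties pass to every layer. Indeed, as $\sigma$ is strictly increasing, it maps a non-degenerate Gaussian pair to a pair that is linearly independent in $L^2$, and a non-degenerate Gaussian variable to a non-zero one.

By the proof of \textbf{Theorem \ref{thm:conv}}, $\Zcal^{(\ell)}$ has $C^1$ paths. If $m=1$, let $\xi=\Zcal^{(\ell)}-t_0$, where $\sigma(t_0)=0$. If $m=2$, let $\xi=\Zcal^{(\ell)}-\widetilde\Zcal^{(\ell)}$, with $\widetilde\Zcal^{(\ell)}$ an independent copy. With positive probability $\xi(x_0)<0<\xi(x_1)$.

We now use Bulinskaya's lemma \cite[Proposition 1.20]{AW}: a $C^1$ process on a compact interval, whose one-dimensional marginals have uniformly bounded densities, almost surely has no zero at which its derivative vanishes. So with positive probability $\xi|_I$ has a simple zero in the interior of $I$. Since $\sigma'>0$, the same point is a simple zero along $I$ of $\sigma(\Zcal^{(\ell)})$ if $m=1$, and of $\sigma(\Zcal^{(\ell)})-\sigma(\widetilde\Zcal^{(\ell)})$ if $m=2$. The processes $\sigma(\Zcal^{(\ell)})$ and $\sigma(\widetilde\Zcal^{(\ell)})$ lie in $\mathcal S$ almost surely, so we may take $f_1,\dots,f_m$ from one such realization. A simple interior zero persists under small $C^1$ perturbations, with derivative bounded away from zero.
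\end{proof}

\begin{lemma}\label{lem:steep}
Let $1\le\ell<L$, $0<\rho<\rho_\ell$ and $R:=n^\rho$. If $w$ has regular tails, there is $c>0$ such that
\[
\#\bigl\{i\le n_{\ell+1}:\|h_i^{(\ell+1)}\|_1\ge cR\bigr\}\longrightarrow\infty\quad\text{in probability}.
\]
Under the hypotheses of \textbf{Theorem \ref{thm:growth}}(2), this holds along a subsequence.
\end{lemma}

\begin{proof}
Take $f_k$, $\Psi$ and $\eta_0$ from \textbf{Lemma \ref{lem:profile}}. Fix $\eta\in(0,1)$ so small that $\eta\sum_k(2+\|f_k\|_1)\le\eta_0/2$ and, if $m=2$, $2\eta<\|f_1-f_2\|_1$. The sets
\[
J_k:=\{j\le n_\ell:\|h_j^{(\ell)}-f_k\|_1<\eta\},\qquad 1\le k\le m,
\]
are then disjoint. Let $\chi_k(f):=(1-\|f-f_k\|_1/\eta)_+$. The neurons of layer $\ell$ are exchangeable, and any two of them converge in $C^1$ to independent copies of $\Zcal^{(\ell)}$. Hence $\av{\chi_k(h^{(\ell)})}$ converges in $L^2$ to $\E\chi_k(\sigma(\Zcal^{(\ell)}))$, which is positive because $f_k\in\mathcal S$. So with high probability $|J_k|\gtrsim n_\ell$ for each $k$.

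Since $\rho_\ell>0$, $\alpha$ is finite. By \eqref{eq:Rlim}, we can fix $\kappa>m\alpha$ such that $R_\ell(\kappa)/R\to\infty$. Put $\tau_n:=R\sqrt{n_\ell}$, $I_n:=(\tau_n,(1+\eta)\tau_n]$, and
\[
\pi_n:=\begin{cases}\PP(|w|\in I_n),&m=1,\\ \PP(w\in I_n)\,\PP(-w\in I_n),&m=2.\end{cases}
\]
If the tails are regular, then for all large $n$
\begin{equation}\label{eq:window}
\pi_n\ge\tau_n^{-\kappa}.
\end{equation}
Under the hypotheses of part (2), \eqref{eq:window} holds for infinitely many $n$. Otherwise we would have $\PP(|w|\in I_n)\le2\tau_n^{-\kappa/m}$ for all large $n$. As $\tau_{n+1}/\tau_n\to1$, we could extract a subsequence of $(\tau_n)$ with successive ratios in $[1+\eta/2,1+\eta]$. Its intervals $I_n$ cover a half-line, and summing over them would give $\E|w|^a<\infty$ for all $a<\kappa/m$. This contradicts $\kappa/m>\alpha$. In what follows we only consider $n$ satisfying \eqref{eq:window}.

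Decompose each neuron of layer $\ell+1$ as in \eqref{eq:split}. Call it \emph{steep} if $\|g\|_1\le\sqrt R$ and it has exactly $m$ large weights, placed as follows:
\begin{itemize}
\item if $m=1$, $|w_{j_1}|\in I_n$ for some $j_1\in J_1$;
\item if $m=2$, $w_{j_1}\in I_n$ and $-w_{j_2}\in I_n$ for some $j_1\in J_1$ and $j_2\in J_2$.
\end{itemize}
For given positions, the probability that no other weight is large is at least $(1-1/n_\ell)^{n_\ell}\ge1/4$. By \eqref{eq:g} with $s=1$ and \eqref{eq:theta1}, with high probability $\PP(\|g\|_1\le\sqrt R\mid\Fcal_\ell,v)\ge1/2$ for all $v$. So, on an $\Fcal_\ell$-measurable event of high probability, the number of steep neurons is conditionally binomial with mean
\[
\gtrsim n_{\ell+1}n_\ell^m\pi_n\ge\bigl(R_\ell(\kappa)/R\bigr)^\kappa\longrightarrow\infty.
\]
This number therefore tends to infinity in probability.

If $z$ is steep, then $z/R$ is within $C^1$ distance $R^{-1/2}+\eta_0/2$ of $\Psi$ or of $-\Psi$. For large $n$, \textbf{Lemma \ref{lem:profile}} gives a point where $z=0$ and $|\nabla z|\ge\eta_0R$. At this point $|\nabla\sigma(z)|\ge\sigma'(0)\eta_0R$.
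\end{proof}

The next lemma carries a large difference quotient through the activation. Let $s=r+\theta$ with $r\ge1$ an integer and $\theta\in(0,1)$. For $x\ne y$ in $T$ and a multi-index $\nu$ with $|\nu|=r$, put
\begin{equation}\label{eq:Lambda}
\Lambda f:=\frac{\partial^\nu f(x)-\partial^\nu f(y)}{|x-y|^\theta}.
\end{equation}

\begin{lemma}\label{lem:transfer}
For every $A\geq1$ there are $c_A,C_A>0$, independent of $x,y,\nu$, such that every smooth $f$ with $\|f\|_1\le A$ satisfies
\[
|\Lambda\sigma(f)|\ge c_A|\Lambda f|-C_A(1+\|f\|_r).
\]
\end{lemma}

\begin{proof}
Write $\partial^\nu\sigma(f)=\sigma'(f)\partial^\nu f+Q$. If $r=1$, then $Q=0$. If $r\ge2$, Fa\`a di Bruno's formula shows that each first derivative of $Q$ is a finite sum of terms $\sigma^{(k)}(f)\prod_{i=1}^k\partial^{\nu_i}f$, with $k\ge2$, $1\le|\nu_i|\le r$ and $\sum_i|\nu_i|=r+1$. Interpolating each factor between $\|f\|_1$ and $\|f\|_r$, we bound such a term by
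\[
C_A\|f\|_r^{(r+1-k)/(r-1)}\le C_A(1+\|f\|_r).
\]
Also $|\sigma'(f(x))-\sigma'(f(y))|\,|\partial^\nu f(y)|\le C_A\|f\|_r|x-y|$. After enlarging $C_A$, we obtain
\[
|\Lambda\sigma(f)-\sigma'(f(x))\Lambda f|\le C_A(1+\|f\|_r).
\]
The lemma follows with $c_A=\min_{[-A,A]}\sigma'$.
\end{proof}

Finally, we must rule out cancellations in the output layer. We use the following consequence of Kleitman's solution of the Littlewood--Offord problem, derived in Appendix \ref{app}.

\begin{lemma}\label{lem:LO}
There are $c_0,C_0>0$, depending only on the law of $w$, with the following property. Let $f_0,f_1,\dots,f_k$ be vectors in a normed space, with $\|f_j\|\ge H>0$ for $1\le j\le k$, and let $w_1,\dots,w_k$ be independent copies of $w$. Then
\[
\PP\Bigl(\Bigl\|f_0+\sum_{j=1}^kw_jf_j\Bigr\|\le c_0H\Bigr)\le\frac{C_0}{\sqrt k}.
\]
\end{lemma}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:growth}}]
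By \eqref{eq:upper}, only the lower bounds remain, and only for $s>s_*$. Since $\beta$ is continuous and $\|\cdot\|_t\lesssim\|\cdot\|_s$ for $t<s$, we may assume that $s=r+\theta$ is not an integer. Note that $r\ge1$, because $s_*>1$.

Let $\ell$ attain the maximum in $\beta(s)>0$, so that $\rho_\ell>0$. From the definition of $\beta$ we have $\beta(r)<\beta(s)$. Choose $\rho\in(0,\rho_\ell)$ so close to $\rho_\ell$ that
\[
\beta':=s\rho-\gamma_{\ell+1}/2>\beta(r).
\]
Put $R=n^\rho$ and $G:=R^s/\sqrt{n_{\ell+1}}\asymp n^{\beta'}$. We will show that
\begin{equation}\label{eq:lower}
G\big/\|z_1^{(L+1)}\|_s=\OP(1)
\end{equation}
along the sequence, or subsequence, given by \textbf{Lemma \ref{lem:steep}}. This proves (2), since $\beta'>0$. It also proves (1), on letting $\rho\uparrow\rho_\ell$.

As $\sigma$ is bounded, \eqref{eq:interp} gives $\|h_i^{(\ell+1)}\|_s\gtrsim\|h_i^{(\ell+1)}\|_1^s$. By \textbf{Lemma \ref{lem:steep}}, the number of neurons with $\|h_i^{(\ell+1)}\|_s\gtrsim R^s$ tends to infinity in probability. If $\ell+1=L$, we apply \textbf{Lemma \ref{lem:LO}} in $C^s$ to the output weights of these neurons, conditionally on everything else, and \eqref{eq:lower} follows.

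Suppose now that $\ell+1<L$. With high probability there is such a neuron $i$, and by \eqref{eq:interp} it has $[h_i^{(\ell+1)}]_s\gtrsim R^s$. So there is a functional $\Lambda$ of the form \eqref{eq:Lambda} with $|\Lambda h_i^{(\ell+1)}|\gtrsim R^s$. Taking $x,y$ in a countable dense set, we can choose $\Lambda$ to be $\Fcal_{\ell+1}$-measurable. For $\ell+1\le p\le L$ put
\[
\Sigma_p:=\av{|\Lambda h^{(p)}|^2}^{1/2}.
\]
Then $G/\Sigma_{\ell+1}=\OP(1)$.

Assume that $G/\Sigma_p=\OP(1)$ for some $\ell+1\le p<L$. The functional $\Lambda$ vanishes on constants. So, given $\Fcal_p$, the variable $\Lambda z_i^{(p+1)}$ is a linear combination of independent copies of $w$, with variance $\Sigma_p^2$. For fixed $2<a<\min(\alpha_+,\alpha_-)$, its $a$-th absolute moment is $O(\Sigma_p^a)$ by the Marcinkiewicz--Zygmund inequality. The Paley--Zygmund inequality then gives $c>0$, depending only on the law of $w$, such that
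\[
\PP\bigl(|\Lambda z_i^{(p+1)}|\ge\Sigma_p/2\bigm|\Fcal_p\bigr)\ge3c.
\]
Fix $\varepsilon>0$ and $\beta''\in(\beta(r),\beta')$. By our assumption on $\Sigma_p$ and by \eqref{eq:upper}, there is $A\geq1$ such that for large $n$, with probability at least $1-\varepsilon$,
\[
\Sigma_p\ge G/A,\qquad
\PP\bigl(\|z_i^{(p+1)}\|_1>A\ \text{ or }\ \|z_i^{(p+1)}\|_r>n^{\beta''}\bigm|\Fcal_p\bigr)\le c.
\]
On this event, \textbf{Lemma \ref{lem:transfer}} shows that with conditional probability at least $2c$,
\[
|\Lambda h_i^{(p+1)}|\ge\frac{c_AG}{2A}-C_A(1+n^{\beta''})\ge c_\varepsilon G,\qquad c_\varepsilon:=\frac{c_A}{4A}.
\]
The neurons are conditionally independent. So for large $n$, with probability at least $1-2\varepsilon$,
\begin{equation}\label{eq:fraction}
\#\bigl\{i:|\Lambda h_i^{(p+1)}|\ge c_\varepsilon G\bigr\}\ge c\,n_{p+1}.
\end{equation}
Since $\varepsilon$ is arbitrary, $G/\Sigma_{p+1}=\OP(1)$. By induction, \eqref{eq:fraction} holds for $p+1=L$.

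On that event, we apply \textbf{Lemma \ref{lem:LO}} in $\R$ to the sum $\Lambda z_1^{(L+1)}$, with $H=c_\varepsilon G/\sqrt{n_L}$. For $u>0$, covering $[-uG,uG]$ by intervals of length $2c_0H$ gives
\[
\PP\bigl(|\Lambda z_1^{(L+1)}|\le uG\bigm|\Fcal_L\bigr)\lesssim\frac1{\sqrt{n_L}}+\frac u{c_\varepsilon}.
\]
We let $n\to\infty$, then $u\to0$, and then $\varepsilon\to0$. As $|\Lambda f|\le\|f\|_s$, this proves \eqref{eq:lower}.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:sums} and Lemma \ref{lem:LO}}\label{app}

\begin{proof}[Proof of \textbf{Lemma \ref{lem:sums}}]
Let $r=\lfloor t\rfloor$. After decreasing $s$, we may assume that $s=r+\theta$ with $\theta\in(0,1)$. Let $\epsilon_j$ be independent symmetric signs. Put $S=\sum_j\epsilon_jf_j$ and $B^2=\sum_j\|f_j\|_s^2$. For $|\nu|\le r$ and $p\ge2$, Khintchine's inequality gives
\[
\E|\partial^\nu S(x)|^p\lesssim B^p,\qquad \E|\partial^\nu S(x)-\partial^\nu S(y)|^p\lesssim B^p|x-y|^{p\theta}.
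\]
Take $p>\max(q,n_0/(s-t))$. Kolmogorov's continuity theorem, in its moment form \cite[Theorem I.2.1]{RY}, yields $\E\|S\|_t^p\lesssim B^p$. Hence $\E\|S\|_t^q\lesssim B^q$.

Let $\bar\xi_j=\xi_j-\E\xi_j$. We use symmetrization, the bound just proved, \eqref{eq:ros} and Jensen's inequality, in this order:
\begin{align*}
\E\Bigl\|\sum_j\bar\xi_jf_j\Bigr\|_t^q
&\lesssim\E\Bigl(\sum_j\bar\xi_j^2\|f_j\|_s^2\Bigr)^{q/2}\\
&\lesssim B^q+N^{q/2-1}\sum_j\|f_j\|_s^q\lesssim N^{q/2-1}\sum_j\|f_j\|_s^q.
\end{align*}
The remaining term $N^{-1/2}(\E\xi_1)\sum_jf_j$ has norm at most $2N^{-1}\sum_j\|f_j\|_t$, and is handled by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma \ref{lem:LO}}]
Kleitman's theorem \cite{Kle}, in the form given in \cite[Chapter 4]{Bol}, concerns $k'$ vectors of norm at least $1$ in a normed space. It states that at most $\binom{k'}{\lfloor k'/2\rfloor}$ of their $2^{k'}$ subset sums lie in any set of diameter less than $1$.

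Realize $w_j=w_j'+B_j(w_j''-w_j')$, where $w_j',w_j''$ are copies of $w$, $B_j$ is uniform on $\{0,1\}$, and all these variables are independent. Choose $c_0>0$ such that $p_0:=\PP(|w_1''-w_1'|\ge3c_0)>0$. By Chebyshev's inequality, outside an event of probability $O(1/k)$ there are $k'\ge p_0k/2$ indices with $|w_j''-w_j'|\ge3c_0$. Condition on all variables except the $B_j$ with these indices. The corresponding vectors $(w_j''-w_j')f_j$ have norm at least $3c_0H$, while a ball of radius $c_0H$ has diameter at most $2c_0H$. The conditional probability is therefore at most $2^{-k'}\binom{k'}{\lfloor k'/2\rfloor}=O(k^{-1/2})$.
\end{proof}

\begin{thebibliography}{FHMNP25}

\bibitem[ABP09]{ABP} A.~Auffinger, G.~Ben Arous and S.~P\'ech\'e, \emph{Poisson convergence for the largest eigenvalues of heavy tailed random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{45} (2009).

\bibitem[AW09]{AW} J.-M.~Aza\"is and M.~Wschebor, \emph{Level sets and extrema of random processes and fields}, Wiley, 2009.

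\bibitem[BDP26]{BDP} F.~Bassetti and V.~De Palma, \emph{Gaussian equivalence for CNN with non-Gaussian weights}, arXiv:2610.25928.

\bibitem[BFFP21]{BFFP} D.~Bracale, S.~Favaro, S.~Fortini and S.~Peluchetti, \emph{Large-width functional asymptotics for deep Gaussian neural networks}, ICLR, 2021.

\bibitem[BGRS24]{BGRS} K.~Balasubramanian, L.~Goldstein, N.~Ross and A.~Salim, \emph{Gaussian random field approximation via Stein's method with applications to wide random neural networks}, Appl. Comput. Harmon. Anal. \textbf{72} (2024).

\bibitem[BM01]{BM} H.~Brezis and P.~Mironescu, \emph{Gagliardo--Nirenberg, composition and products in fractional Sobolev spaces}, J. Evol. Equ. \textbf{1} (2001).

\bibitem[Bol86]{Bol} B.~Bollob\'as, \emph{Combinatorics}, Cambridge University Press, 1986.

\bibitem[Cel26]{Celli} L.~Celli, \emph{Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters}, arXiv:2601.21539.

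\bibitem[DFZ26]{DFZ} J.~Dick, M.~Feischl and F.~Zehetgruber, \emph{High probability derivative bounds for random tanh neural networks on a hypercube}, arXiv:2608.26526.

\bibitem[FFP21]{FFP} S.~Favaro, S.~Fortini and S.~Peluchetti, \emph{Deep Stable neural networks: large-width asymptotics and convergence rates}, arXiv:2108.02316.

\bibitem[FHMNP25]{FHMNP} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati, \emph{Quantitative CLTs in deep neural networks}, Probab. Theory Related Fields \textbf{191} (2025).

\bibitem[GKR26]{GKR} F.~Giovagnini, S.~Kotitsas and M.~Romito, \emph{Universality in deep neural networks: an approach via the Lindeberg exchange principle}, arXiv:2605.02771.

\bibitem[GY22]{GY} E.~Golikov and G.~Yang, \emph{Non-Gaussian tensor programs}, NeurIPS, 2022.

\bibitem[Han23]{Hanin} B.~Hanin, \emph{Random neural networks in the infinite width limit as Gaussian processes}, Ann. Appl. Probab. \textbf{33} (2023).

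\bibitem[Har60]{Har} T.~E.~Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56} (1960).

\bibitem[H\"or76]{Hor} L.~H\"ormander, \emph{The boundary problems of physical geodesy}, Arch. Rational Mech. Anal. \textbf{62} (1976).

\bibitem[JLLY21]{JLLY} P.~Jung, H.~Lee, J.~Lee and H.~Yang, \emph{$\alpha$-Stable convergence of heavy-tailed infinitely-wide neural networks}, arXiv:2106.11064.

\bibitem[Kle70]{Kle} D.~J.~Kleitman, \emph{On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors}, Adv. Math. \textbf{5} (1970).

\bibitem[LBN+18]{Lee} J.~Lee, Y.~Bahri, R.~Novak, S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein, \emph{Deep neural networks as Gaussian processes}, ICLR, 2018.

\bibitem[MHR+18]{Matthews} A.~G.~de~G.~Matthews, J.~Hron, M.~Rowland, R.~E.~Turner and Z.~Ghahramani, \emph{Gaussian process behaviour in wide deep neural networks}, ICLR, 2018.

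\bibitem[Nea96]{Neal} R.~M.~Neal, \emph{Bayesian learning for neural networks}, Lecture Notes in Statistics 118, Springer, 1996.

\bibitem[Ros70]{Ros} H.~P.~Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math. \textbf{8} (1970).

\bibitem[RY99]{RY} D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, third edition, Springer, 1999.

\end{thebibliography}
\end{document}
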